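# Cut constraints and survivable networks in planar and series-parallel graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well the trivial and cut constraints describe the subgraphs that meet given edge connectivity requirements, when each edge may be used only once. Suppose that the graph is planar and that every pair of nodes in a set of terminals has requirement at least $k$. We show that every solution of these constraints is a convex combination of subgraphs that meet a fraction $1-44/k$ of each requirement. If all requirements equal $k$, the loss is at most 44, whereas in general graphs a loss of $k/6$ can be unavoidable. The proof also shows that Kriesell's conjecture on packing Steiner trees holds in planar graphs up to an additive constant. For series-parallel graphs and arbitrary even pairwise requirements, we show that there is no loss at all.

*Keywords:* Survivable networks; Polyhedra; Cut constraints; Planar graphs; Series-parallel graphs; Steiner trees

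## 1. Introduction and notation

Graphs are finite and undirected. Parallel edges are allowed, and loops appear only as a by-product of an operation in Section 2.1. Let $G=(V,E)$ be a graph. For $S\subseteq V$, the cut $\delta(S)$ consists of the edges between $S$ and $V-S$. For $x\in\mathbb R_+^E$ and distinct nodes $u,v$, put

$$\lambda_x(u,v)=\min\{x(\delta(S)) : u\in S,\ v\notin S\},$$

where $x(F)=\sum_{e\in F}x(e)$. When $x$ is the incidence vector of an edge set $F$ we write $\lambda_F$, and similarly for a graph.

An instance of the *survivable network problem* consists of $G$, weights $w\in\mathbb R_+^E$, a set $T$ of at least two *terminals*, and a requirement $r(u,v)\ge 0$ for each pair of terminals. We look for a set $F\subseteq E$ of minimum weight with $\lambda_F(u,v)\ge r(u,v)$ for all these pairs. The standard relaxation is the polytope $P(G,r)$ given by

$$0\le x(e)\le 1\quad\text{for all } e\in E, \tag{1.1}$$

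$$x(\delta(S))\ge r(u,v)\quad\text{for all } S\subseteq V,\ u\in T\cap S,\ v\in T-S. \tag{1.2}$$

These are the *trivial* and the *cut constraints*. They can be separated by maximum flow computations, so one can optimize over $P(G,r)$ in polynomial time.

For $T=V$ and $r\equiv2$, Mahjoub [17] proved that $P(G,r)$ is integral if $G$ is series-parallel. He also observed that it is not integral for $K_4$, although the polyhedron obtained by dropping the upper bounds is. Fonlupt and Mahjoub [5] later characterized the graphs for which integrality holds in this case. The series-parallel theorem was extended to terminal sets [2], to every even uniform requirement [4], and to requirements $\min\{r_u,r_v\}$ with even node types $r_u$ [13].

When $P(G,r)$ is not integral, one may ask how much connectivity must be given up to obtain a subgraph that weighs no more than a given fractional solution. Jain's theorem [12], applied to $x/2$, keeps $\lfloor r(u,v)/2\rfloor$ in every graph. For $T=V$ and $r\equiv k$, Hershkowitz, Klein and Zenklusen [11] showed that the loss is at most 10. Kumar and Swamy [15] reduced it to 2 for even $k$ and 3 for odd $k$, and Fu, Klein and Koh [7] to 1 for $k=3$. If edges may be used repeatedly, a uniform requirement on a terminal set reduces to the spanning case [9]. This reduction does not respect the upper bounds in (1.1). For $T\neq V$ with these bounds, we know of no earlier additive guarantee beyond series-parallel graphs.

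In Section 2 we show that no such guarantee exists in general, because the fractional point of $K_4$ can be repeated many times on three terminals. Our main result is that planarity removes this obstacle. If $G$ is planar and all requirements on $T$ are at least $k$, then a fraction $1-44/k$ of each requirement can be kept, with no increase in weight and in polynomial time. For $r\equiv k$ the loss is thus at most 44.

The same proof applies to packing. Kriesell [14] conjectured that if $\lambda_G(u,v)\ge2q$ for all terminals $u,v$, then $G$ has $q$ edge-disjoint trees each containing $T$. Connectivity $5q+4$ is known to suffice in general graphs [3], and about $4q$ in planar graphs [1]. We prove that $2q+43$ suffices in planar graphs.

In Section 3 we return to series-parallel graphs. We show that $P(G,r)$ is integral for every assignment of even requirements to the pairs of nodes. This contains the integrality theorems for even requirements in [2,4,13,17].

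We close this section with some more terminology. A *bond* is a minimal nonempty cut. Every cut separating $u$ from $v$ contains a bond that does so. The bonds of a connected plane graph correspond to the cycles of its dual. The *girth* of a graph is the length of a shortest cycle, and is infinite for a forest. A closed walk is *reduced* if, read cyclically, it never traverses an edge and immediately returns along it. We often use the inequality

$$\lambda_x(u,v)\ge\min\{\lambda_x(u,s),\lambda_x(s,v)\}. \tag{1.3}$$

## 2. The polytope $P(G,r)$ of a planar graph

It is natural to ask whether the additive bounds of [11,15] remain true when some nodes are not terminals. The following example shows that they do not.

Take three terminals $t_1,t_2,t_3$ and $k$ disjoint triangles $a_{i1}a_{i2}a_{i3}$, $i=1,\dots,k$. Join each $a_{ij}$ to $t_j$ by a *spoke*. Give the spokes value 1 and weight 0, and the triangle edges value $\frac12$ and weight 1. A cut that separates two terminals contains, for each $i$, a spoke or two edges of the $i$th triangle. So this vector $x$ lies in $P(G,r)$ for $r\equiv k$, and its weight is $3k/2$.

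Now let $F$ have weight at most $3k/2$. Let $S_j$ consist of $t_j$ and those nodes $a_{ij}$ that meet no triangle edge of $F$. Any $p$ edges of a triangle meet at most $p+1$ of its nodes. Hence

$$\sum_{j=1}^3|F\cap\delta(S_j)|\le k+w(F)\le \frac{5k}{2},$$

and some two terminals have $\lambda_F\le 5k/6$.

For $k\ge3$ this graph has a $K_{3,3}$ minor. In planar graphs the situation is different.

**Theorem 2.1.** *Let $G$ be planar, let $k>0$, and suppose that $r(u,v)\ge k$ for all distinct $u,v\in T$. Then every $x\in P(G,r)$ is a convex combination of incidence vectors of edge sets $F$ satisfying*

$$\lambda_F(u,v)\ge\Big(1-\frac{44}{k}\Big)\,r(u,v)\quad\text{for all distinct } u,v\in T. \tag{2.1}$$

*Given rational $x$ and $w\ge0$, such a set with $w(F)\le wx$ can be found in polynomial time.*

The proof has three steps. We split off the non-terminals while keeping the graph planar. We then assign heights to the faces of the resulting graph so that the height seldom changes direction along a reduced walk. Finally, we select the edges of $G$ across which the height passes a given level.

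### 2.1. Splitting off in the plane

Splitting off in Eulerian graphs goes back to Lovász [16], and splitting that preserves planarity was studied in [18]. We include the short proof of the version we need, which is a standard uncrossing argument.

Consider the following operations on a plane graph:

(a) take two edges that are consecutive around a node $s\notin T$, detach them from $s$, and join them into one edge passing close to $s$;

(b) delete a loop, or an isolated node outside $T$.

**Lemma 2.2.** *Let $G'$ be a plane graph with all degrees even, and let $T$ be a set of its nodes. Operations (a) and (b) transform $G'$, in polynomial time, into a loopless plane graph $H$ with node set $T$, with all degrees even, and with $\lambda_H(u,v)\ge\lambda_{G'}(u,v)$ for all distinct $u,v\in T$.*

**Proof.** For a node set $X$, let $R(X)$ be the largest $\lambda_{G'}(u,v)$ with $u\in T\cap X$ and $v\in T-X$, and let $R(X)=0$ if there is no such pair. The function $R$ is symmetric and takes even values. It is skew supermodular [6], that is,

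$$R(X)+R(Y)\le\max\{R(X\cap Y)+R(X\cup Y),\ R(X-Y)+R(Y-X)\}.$$

Let $d(X)$ be the size of $\delta(X)$ in the current graph. Both operations keep all degrees even. We maintain $d\ge R$, which is clearly preserved by (b).

Suppose that there are no loops and that $s\notin T$ has edges $sv_1,\dots,sv_p$ in this cyclic order, with $p\ge2$. Call $X$ *tight* if $s\notin X$ and $d(X)=R(X)$. Among the sets avoiding $s$, applying (a) to $sv_i,sv_{i+1}$ affects only those containing $v_i$ and $v_{i+1}$, and it lowers their value by 2. By parity, it destroys $d\ge R$ only if some tight set $X_i$ contains $v_i$ and $v_{i+1}$. Suppose that this happens for $i=1,\dots,p-1$.

Let $X,Y$ be tight sets sharing a neighbour of $s$. There is an edge from $X\cap Y$ to the complement of $X\cup Y$, so

$$R(X)+R(Y)=d(X)+d(Y)>d(X-Y)+d(Y-X)\ge R(X-Y)+R(Y-X).$$

Therefore

$$R(X)+R(Y)\le R(X\cap Y)+R(X\cup Y)\le d(X\cap Y)+d(X\cup Y)\le d(X)+d(Y).$$

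Equality holds throughout, so $X\cup Y$ is tight.

It follows that $X=X_1\cup\dots\cup X_{p-1}$ is tight and contains all neighbours of $s$. Then $d(X\cup\{s\})=d(X)-p<R(X)=R(X\cup\{s\})$, a contradiction. So some consecutive pair can be split off, and it can be found by minimum cut computations. Each operation removes an edge or a node, and we repeat until only $T$ remains. $\square$

### 2.2. Heights in planar graphs of large girth

The next lemma rests on the fact that planar graphs of large girth have long threads. Galluccio, Goddyn and Hell [8] used such threads to construct homomorphisms to cycles. Oveis Gharan and Saberi [19] used their midpoints to construct thin trees. We combine the two ideas.

**Lemma 2.3.** *Let $D$ be a connected bipartite planar graph of girth at least $g$. Let $M$ be a positive even integer with $\sigma=g/10-M/4>0$. Then one can find in polynomial time an orientation of $D$ and a map $h:V(D)\to\mathbb Z_M$ such that:*

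(i) *$h(b)=h(a)+1$ for every arc from $a$ to $b$;*

(ii) *any two nodes of indegree at least 2 are at distance at least $\sigma$ in the undirected graph $D$.*

We call the nodes of indegree at least 2 *summits*.

**Proof.** We use induction on the number of nodes. The case of one node is trivial. If $D$ has a node of degree 1, delete it, apply induction, and direct its edge towards it.

Otherwise $D$ has minimum degree at least 2. We first find a path $Q$, possibly closed, that lies on a cycle, has length $L\ge g/5$, and has all its inner nodes of degree 2. If $D$ is a cycle, take $Q=D$. If not, suppress all nodes of degree 2. This gives a planar graph of minimum degree at least 3, possibly with loops and parallel edges. By Euler's formula it has a cycle with at most five edges. The longest of the corresponding paths of $D$ can be taken as $Q$.

Let $a,b$ be the ends of $Q$. Deleting the edges and inner nodes of $Q$ leaves a connected graph $D'$, to which we apply induction. The parity of $h$ changes along every edge of $D'$, and $D$ is bipartite. Hence $h(b)-h(a)\equiv L\pmod 2$. The integer solutions $t$ of

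$$h(a)+t\equiv h(b)+L-t\pmod M$$

therefore form a residue class modulo $M/2$. Choose one with $|t-L/2|\le M/4$. Then $t\ge\sigma$ and $L-t\ge\sigma$.

Let $z$ be the node of $Q$ that is $t$ steps from $a$. Direct both parts of $Q$ towards $z$, and extend $h$ according to (i). The only new summit is $z$, and its distance to $D'$ is at least $\sigma$. A path between two old summits either stays in $D'$ or contains all of $Q$, and $L\ge\sigma$. Thus (ii) holds. $\square$

### 2.3. Rounding

Potentials on faces are a classical way of describing planar flows [10]. We use them modulo $M$.

**Proposition 2.4.** *Let $G$ be a connected plane graph with terminal set $T$, let $N$ be a positive integer, and let $c:E\to\{0,1,\dots,N\}$. Suppose that $k>43$ and that $\lambda_c(u,v)\ge Nk$ for all distinct $u,v\in T$. Then there are edge sets $F_0,\dots,F_{2N-1}$ such that:*

(i) *each edge $e$ belongs to at most $2c(e)$ of them;*

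(ii) *in each of them, every node outside $T$ has even degree;*

(iii) *each of them satisfies $\lambda_{F_\theta}(u,v)\ge(1-43/k)\,\lambda_c(u,v)/N$ for all distinct $u,v\in T$.*

*They can be found in time polynomial in $N$ and the size of $G$.*

**Proof.** Put $M=2N$. Thicken the drawing of $G$, so that nodes become small discs and edges become thin strips. Draw $2c(e)$ parallel edges along the strip of $e$. Apply Lemma 2.2 to the resulting graph, performing every operation (a) inside the disc of its node.

We obtain a plane graph $H$ on $T$ that runs along the strip of $e$ at most $2c(e)$ times and satisfies

$$\lambda_H(u,v)\ge2\lambda_c(u,v)\ge Mk. \tag{2.2}$$

Let $D$ be the dual of $H$. It is bipartite, because $H$ is connected and has even degrees. By (2.2), its girth is at least $g=Mk$. Apply Lemma 2.3, with

$$\sigma=\frac{M(k-5/2)}{10}.$$

Along any walk in $D$, the map $h$ lifts to an integer *height* $\eta$. The height increases by 1 on a forward arc and decreases by 1 on a backward arc. It is determined up to adding a multiple of $M$.

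Choose a point in each face of $G$, outside all discs and strips. Draw the dual of each edge $e$ as a curve that joins two of these points, crosses the strip of $e$ once, and avoids the discs and the other strips. This curve meets $H$ at most $2c(e)\le M$ times. It therefore defines a walk $W_e$ in $D$ of length at most $2c(e)$.

Let $\eta_0,\eta_1$ be the heights at the two ends of $W_e$. For $\theta=0,\dots,M-1$, put $e$ in $F_\theta$ if and only if

$$\Big\lfloor\frac{\eta_0+\theta}{M}\Big\rfloor\neq\Big\lfloor\frac{\eta_1+\theta}{M}\Big\rfloor. \tag{2.3}$$

This condition does not depend on the lift or on the direction of $W_e$. Since $|\eta_1-\eta_0|\le M$, the two sides of (2.3) differ by at most 1, and they differ for exactly $|\eta_1-\eta_0|\le2c(e)$ values of $\theta$. This proves (i).

Fix $\theta$. We call $\lfloor(\eta+\theta)/M\rfloor$ the *level* of a position of height $\eta$.

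**Claim 1.** *Every node $s\notin T$ has even degree in $F_\theta$.*

**Proof of Claim 1.** Concatenate the walks $W_e$ of the edges at $s$ in their cyclic order. Whenever an edge of $H$ enters the disc of $s$, it leaves it again. The closed walk crosses this edge in opposite directions at the entry and at the exit. So the total change of height is zero, and so is the total change of level. Each edge of $F_\theta$ at $s$ contributes $\pm1$ to the latter, and each other edge contributes 0. $\square$

Now let $\delta(S)$ be a bond of $G$ that separates two terminals $u,v$. Concatenate the walks $W_e$ along its dual cycle. This gives a closed walk $W$ in $D$, which we regard as periodic. Call a position of $W$ *marked* if one of the walks $W_e$ starts there. Consecutive marked positions are at most $M$ steps apart. By (2.3), $|F_\theta\cap\delta(S)|$ is the total variation of the level along the marked positions in one period.

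Repeatedly cancel two cyclically consecutive steps of $W$ that traverse one edge in opposite directions. Let $W^\circ$ be the reduced closed walk that remains, and let $\ell$ be its length. The positions of $W^\circ$ can be identified, in order, with positions of $W$ of the same height.

**Claim 2.** *$\ell\ge2\lambda_c(u,v)$, and the height has at most $\ell/\sigma$ local maxima in one period of $W^\circ$.*

**Proof of Claim 2.** The dual cycle of $\delta(S)$ is a simple closed curve with $S$ on one side and $V-S$ on the other. An edge of $H$ crosses it an odd number of times exactly when it joins $T\cap S$ to $T-S$. Cancellation preserves these parities. So $W^\circ$ uses the dual of every such edge, and the first assertion follows from (2.2).

At a local maximum, $W^\circ$ arrives by a forward arc and leaves by a backward arc. These arcs are different, so the node is a summit. Consider the part of $W^\circ$ between two successive local maxima. If they are at different summits, it has length at least $\sigma$ by Lemma 2.3. If they are at the same summit, it contains a cycle, so its length is at least $g\ge\sigma$. $\square$

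**Claim 3.** *If $W^\circ$ has $p$ local maxima in one period, then $|F_\theta\cap\delta(S)|\ge\ell/M-4p$.*

**Proof of Claim 3.** If $p=0$, the height changes by $\pm\ell$ in one period of $W^\circ$, and hence in one period of $W$. This change is a multiple of $M$. So the level changes by $\pm\ell/M$, and the claim follows.

Suppose that $p\ge1$. Let $i_1<\dots<i_{2p}$ be the positions in $W$ of the local maxima and minima of $W^\circ$ in one period. Let $i_{2p+1}$ be $i_1$ shifted by one period. The height is monotone on $W^\circ$ between successive extrema, so

$$\sum_{j=1}^{2p}|\eta(i_{j+1})-\eta(i_j)|=\ell.$$

Replace each $i_j$ by the nearest marked position $i'_j$, taking the earlier one in case of a tie. Then $i'_1\le\dots\le i'_{2p+1}$, and $i'_{2p+1}$ is $i'_1$ shifted by one period. Each height has changed by at most $M/2$. Hence the levels at $i'_j$ and $i'_{j+1}$ differ by at least

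$$\frac{|\eta(i_{j+1})-\eta(i_j)|-M}{M}-1.$$

Summing over $j$ gives the claim. $\square$

By Claims 2 and 3,

$$|F_\theta\cap\delta(S)|\ge\frac{\ell}{M}\Big(1-\frac{4M}{\sigma}\Big)=\frac{\ell}{M}\Big(1-\frac{40}{k-5/2}\Big)\ge\Big(1-\frac{43}{k}\Big)\frac{\lambda_c(u,v)}{N},$$

where the last step uses $k>43$. This holds for every bond separating $u$ from $v$, which proves (iii). All graphs in the construction have size polynomial in $N$ and the size of $G$. $\square$

**Proof of Theorem 2.1.** For $k\le44$ every edge set satisfies (2.1), and there is nothing to prove. Let $k>44$, and work in the component of $G$ that contains $T$.

Put $N=|E|$ and $c(e)=\lfloor Nx(e)\rfloor$. For distinct terminals $u,v$,

$$\lambda_c(u,v)/N\ge r(u,v)-1\ge k-1.$$

Apply Proposition 2.4 with $k-1$ in place of $k$. Since $r(u,v)-1\ge(1-1/k)\,r(u,v)$, every $F_\theta$ satisfies

$$\lambda_{F_\theta}(u,v)\ge\Big(1-\frac{43}{k-1}\Big)\Big(1-\frac1k\Big)r(u,v)=\Big(1-\frac{44}{k}\Big)r(u,v).$$

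The average of the $2N$ incidence vectors is at most $c/N\le x$. So the lightest $F_\theta$ has weight at most $wx$.

Finally, (2.1) is preserved when edges are added. Choose $\theta$ uniformly at random, and add each missing edge $e$ with the probability that raises its marginal to $x(e)$. This expresses $x$ as the required convex combination. $\square$

### 2.4. Two consequences

**Corollary 2.5.** *Let $G$ be planar and $P(G,r)\ne\emptyset$, and put $z^*=\min\{wx:x\in P(G,r)\}$. The following can be found in polynomial time:*

(i) *if $r\equiv k$, a set $F$ with $w(F)\le z^*$ and $\lambda_F(u,v)\ge k-44$ for all distinct terminals $u,v$;*

(ii) *if all requirements are at least $k\ge44$, a network of weight at most $(1+44/k)z^*$ that uses each edge at most twice and meets every requirement in full.*

**Proof.** Let $x$ be an optimal solution. Part (i) is immediate from Theorem 2.1. For (ii), put $\gamma=1+44/k\le2$. Duplicate every edge $e$, and give each copy the value $\gamma x(e)/2$. Apply Theorem 2.1 with the requirements $\gamma r$, which are at least $\gamma k$. The conclusion follows from $(1-44/(\gamma k))\gamma=1$. $\square$

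**Theorem 2.6.** *Let $G$ be planar and let $q$ be a positive integer. If $\lambda_G(u,v)\ge2q+43$ for all distinct $u,v\in T$, then $G$ has $q$ edge-disjoint trees each containing $T$.*

**Proof.** Apply Proposition 2.4 to the component containing $T$, with $N=1$, $c\equiv1$ and $k=2q+43$. In $(V,F_0)$, any two terminals are joined by $2q$ edge-disjoint paths, and every non-terminal has even degree. Kriesell [14] proved that every graph with these two properties has $q$ edge-disjoint trees each containing $T$. $\square$

The coefficient 2 is best possible. A long cycle with $q-1$ copies of each edge is $(2q-2)$-edge connected, but it has too few edges to contain $q$ disjoint spanning trees.

Theorem 2.1 gives a constant additive loss when the requirements on $T$ are within a constant factor of each other. We do not know whether, in planar graphs, a constant loss can be achieved simultaneously for arbitrary pairwise requirements. In series-parallel graphs it can, as we show next.

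## 3. The polytope $P(G,r)$ of a series-parallel graph

A *2-tree* is built from a single edge by repeatedly adding a node adjacent to both ends of an existing edge. Up to parallel edges, every series-parallel graph (a graph with no $K_4$ minor) on at least two nodes is a spanning subgraph of a 2-tree [20].

**Theorem 3.1.** *Let $G$ be series-parallel. Every $x\in[0,1]^E$ is a convex combination of incidence vectors of edge sets $F$ satisfying*

$$\lambda_F(u,v)\ge2\lfloor\lambda_x(u,v)/2\rfloor\quad\text{for all distinct } u,v\in V.$$

*In particular, $P(G,r)$ is integral whenever all requirements are even integers.*

**Proof.** Fix a 2-tree on $V$ that contains $G$ up to parallel edges, and call its edges *sides*. For a side $p$, let $E_p$ be the set of edges of $G$ with the same ends, and let $\lambda_x(p)$ be the value of $\lambda_x$ on these ends. The incidence graph of the sides and the triangles is a tree $\mathcal T$. The sides and triangles containing a given node form a subtree of $\mathcal T$.

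**Claim 1.** *If $\lambda_x(u,v)\ge R$, then $u$ and $v$ are joined by a path of sides $p$ with $\lambda_x(p)\ge R$.*

**Proof of Claim 1.** We use induction on the distance in $\mathcal T$ between the subtrees of $u$ and $v$. If they meet, then $uv$ is a side. Otherwise the shortest path between them starts with a triangle $ust$, followed by the side $st$. Then $V-\{s,t\}$ splits into sets $A\ni u$ and $B\ni v$ with no edge between them.

Suppose that $\lambda_x(u,s)<R$ and $\lambda_x(u,t)<R$. Take sets $X\ni s$ and $Y\ni t$ that avoid $u$ and whose cuts have value less than $R$. They also avoid $v$, because $\lambda_x(u,v)\ge R$. For $Z=X\cup Y$ we have $x(\delta(Z))<2R$. But $\delta(Z)$ is the disjoint union of $\delta(A-Z)$ and $\delta(B-Z)$, and each of these separates $u$ from $v$. This is a contradiction.

So we may assume that $\lambda_x(u,s)\ge R$. By (1.3), $\lambda_x(s,v)\ge R$. Since $us$ is a side, induction applied to $s$ and $v$ completes the proof. $\square$

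Let $p$ be a side of a triangle $\tau$. Deleting the edge $\tau p$ of $\mathcal T$ divides the edges of $G$ into two subgraphs that share only the ends of $p$. Let $a(\tau,p)$ be the minimum value of a cut separating these ends in the subgraph on the side of $\tau$. Let $b(p,\tau)$ be the corresponding value in the other subgraph. If $p',p''$ are the other sides of $\tau$, then

$$\begin{aligned}a(\tau,p)&=\min\{b(p',\tau),b(p'',\tau)\},\\ b(p,\tau)&=x(E_p)+\sum_{\tau'\ni p,\ \tau'\ne\tau}a(\tau',p),\\ \lambda_x(p)&=x(E_p)+\sum_{\tau'\ni p}a(\tau',p).\end{aligned} \tag{3.1}$$

Let $\alpha(\tau)$ be the smallest of the three values $b(\cdot,\tau)$. Thus $\alpha(\tau)=\min\{a(\tau,p),b(p,\tau)\}$ for each side $p$ of $\tau$. Call $p$ *plain* if $a(\tau,p)\le b(p,\tau)$ for every triangle $\tau$ containing $p$.

For nonnegative vectors $y$ on $E$ and $\beta$ on the triangles, put

$$m_p(y,\beta)=y(E_p)+\sum_{\tau\ni p}\beta(\tau).$$

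Call $(y,\beta)$ *balanced* if $2\beta(\tau)\le m_p(y,\beta)$ whenever $p$ is a side of $\tau$.

**Claim 2.** *The pair $(x,\alpha)$ is balanced, and $m_p(x,\alpha)=\lambda_x(p)$ for every plain side $p$. Moreover, the path in Claim 1 can be chosen to consist of plain sides.*

**Proof of Claim 2.** If $p$ is plain, then $\alpha(\tau)=a(\tau,p)$ for all $\tau\ni p$. Hence $m_p(x,\alpha)=\lambda_x(p)=a(\tau,p)+b(p,\tau)\ge2\alpha(\tau)$.

Otherwise $a(\tau,p)>b(p,\tau)$ for some $\tau$. Every other triangle $\tau'\ni p$ then satisfies

$$a(\tau',p)\le b(p,\tau)<a(\tau,p)\le b(p,\tau').$$

So $\alpha(\tau')=a(\tau',p)\le\alpha(\tau)=b(p,\tau)$, and $m_p(x,\alpha)=2\alpha(\tau)$. Thus $(x,\alpha)$ is balanced.

In the second case, each other side $p'$ of $\tau$ has $a(\tau,p')=b(p,\tau)<a(\tau,p)\le b(p',\tau)$. Therefore $\lambda_x(p')\ge\lambda_x(p)$, and we may replace $p$ by the two other sides of $\tau$. If $p'$ is not plain, this is because of a triangle other than $\tau$. Repeated replacements thus move away from $p$ in $\mathcal T$, and they terminate. $\square$

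**Claim 3.** *If $(y,\beta)$ is balanced, then $\lambda_y(p)\ge m_p(y,\beta)$ for every side $p$.*

**Proof of Claim 3.** Let $a_y,b_y$ be the quantities of (3.1) for $y$. It suffices to show that $a_y(\tau,p)\ge\beta(\tau)$. We use induction on the size of the component of $\mathcal T-\tau p$ that contains $\tau$. For each other side $p'$ of $\tau$, induction gives

$$b_y(p',\tau)\ge m_{p'}(y,\beta)-\beta(\tau)\ge\beta(\tau).$$

The first line of (3.1) now gives the assertion. $\square$

For a side $p$, put $\rho_p=2\lfloor m_p(x,\alpha)/2\rfloor$. Define a polytope $Q_p$ in the coordinates $y(e)$, $e\in E_p$, and $\beta(\tau)$, $\tau\ni p$, as follows. Each coordinate lies between the floor and the ceiling of the corresponding coordinate of $(x,\alpha)$. In addition, the sum $m$ of the coordinates satisfies $m\ge\rho_p$ and $m\ge2\beta(\tau)$ for all $\tau\ni p$.

**Claim 4.** *The polytope $Q_p$ is integral.*

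**Proof of Claim 4.** Take a fractional point of $Q_p$. Then $m>0$, so the set $I$ of triangles with $2\beta(\tau)=m$ has at most two elements. We find a perturbation that is feasible in both directions.

If $m=\rho_p$, then the coordinates in $I$ are integers, since $\rho_p$ is even. There are at least two fractional coordinates outside $I$. Increase one and decrease the other.

Now let $m>\rho_p$. If $I=\emptyset$, perturb any fractional coordinate. If $|I|=2$, the two coordinates in $I$ are equal and all others vanish, so we perturb these two together. If $|I|=1$, the only tight constraint other than the bounds says that one coordinate is the sum of the others. Then at least two coordinates are fractional, and we perturb two of them so as to keep this equation. $\square$

By Claims 2 and 4, for each side $p$ there is a random integer point of $Q_p$ whose mean is the restriction of $(x,\alpha)$. The coordinate $\beta(\tau)$ takes only the values $\lfloor\alpha(\tau)\rfloor$ and $\lceil\alpha(\tau)\rceil$. It therefore has the same distribution for the three sides of $\tau$.

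Root $\mathcal T$ at a side and proceed outwards. Sample the point of each new side conditionally on the value already chosen for its parent triangle. This gives a random balanced pair $(y,\beta)$ in which $y$ is a 0–1 vector with mean $x$.

By Claims 2 and 3, $\lambda_y(p)\ge\rho_p=2\lfloor\lambda_x(p)/2\rfloor$ for every plain side $p$. Claims 1 and 2, together with (1.3), extend this bound to all pairs of nodes. If $r$ is even and $x\in P(G,r)$, then every outcome $y$ lies in $P(G,r)$. Hence $P(G,r)$ is integral. $\square$

Thus the survivable network problem with even pairwise requirements can be solved in polynomial time on series-parallel graphs. For arbitrary integer requirements on these graphs, Theorem 3.1 loses at most one unit on each pair.

## References

[1] A. Aazami, J. Cheriyan and K.R. Jampani, "Approximation algorithms and hardness results for packing element-disjoint Steiner trees in planar graphs," *Algorithmica* 63 (2012) 425–456.

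[2] M. Baïou and A.R. Mahjoub, "Steiner 2-edge connected subgraph polytopes on series-parallel graphs," *SIAM Journal on Discrete Mathematics* 10 (1997) 505–514.

[3] M. DeVos, J. McDonald and I. Pivotto, "Packing Steiner trees," *Journal of Combinatorial Theory, Series B* 119 (2016) 178–213.

[4] M. Didi Biha and A.R. Mahjoub, "k-edge connected polyhedra on series-parallel graphs," *Operations Research Letters* 19 (1996) 71–78.

[5] J. Fonlupt and A.R. Mahjoub, "Critical extreme points of the 2-edge connected spanning subgraph polytope," *Mathematical Programming* 105 (2006) 289–310.

[6] A. Frank, "Augmenting graphs to meet edge-connectivity requirements," *SIAM Journal on Discrete Mathematics* 5 (1992) 25–53.

[7] C.-H. Fu, N. Klein and Z.K. Koh, "From fractional 3-edge-connectivity to 2-edge-connectivity," arXiv:2612.04536 (2026).

[8] A. Galluccio, L.A. Goddyn and P. Hell, "High-girth graphs avoiding a minor are nearly bipartite," *Journal of Combinatorial Theory, Series B* 83 (2001) 1–14.

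[9] M.X. Goemans and D.J. Bertsimas, "Survivable networks, linear programming relaxations and the parsimonious property," *Mathematical Programming* 60 (1993) 145–166.

[10] R. Hassin, "Maximum flow in (s,t) planar networks," *Information Processing Letters* 13 (1981) 107.

[11] D.E. Hershkowitz, N. Klein and R. Zenklusen, "Ghost value augmentation for k-edge-connectivity," in: *Proceedings of STOC 2024*; arXiv:2311.09941.

[12] K. Jain, "A factor 2 approximation algorithm for the generalized Steiner network problem," *Combinatorica* 21 (2001) 39–60.

[13] H. Kerivin and A.R. Mahjoub, "On survivable network polyhedra," *Discrete Mathematics* 290 (2005) 183–210.

[14] M. Kriesell, "Edge-disjoint trees containing some given vertices in a graph," *Journal of Combinatorial Theory, Series B* 88 (2003) 53–65.

[15] N. Kumar and C. Swamy, "Almost tight additive guarantees for k-edge-connectivity," in: *Proceedings of FOCS 2025*, pp. 205–219.

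[16] L. Lovász, "On some connectivity properties of Eulerian graphs," *Acta Mathematica Academiae Scientiarum Hungaricae* 28 (1976) 129–138.

[17] A.R. Mahjoub, "Two-edge connected spanning subgraphs and polyhedra," *Mathematical Programming* 64 (1994) 199–208.

[18] H. Nagamochi and P. Eades, "An edge-splitting algorithm in planar graphs," *Journal of Combinatorial Optimization* 7 (2003) 137–159.

[19] S. Oveis Gharan and A. Saberi, "The asymmetric traveling salesman problem on graphs with bounded genus," in: *Proceedings of SODA 2011*; arXiv:0909.2849.

[20] J.A. Wald and C.J. Colbourn, "Steiner trees, partial 2-trees, and minimum IFI networks," *Networks* 13 (1983) 159–167.
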